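\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bmin}{\beta_{min}}
\newcommand{\bmax}{\beta_{max}}

\title{Sparsity and Noise Distribution Oblivious\\ Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual ratio thresholding (RRT) runs orthogonal matching pursuit (OMP) without the sparsity $k_0$ or the noise variance $\sigma^2$. Its support recovery theorem needs white Gaussian noise, a restricted isometry constant $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and coefficients of order $\sigma\sqrt n$. We weaken all three requirements with one algorithm, weighted RRT. Its finite sample guarantee holds for every sign symmetric noise distribution, with no assumption on variances, moments or the dependence between magnitudes. It reaches $\delta_{2k_0}<1/2$ and needs coefficients only of order $\sqrt{\log p}$ times an effective noise level. As $\delta_{2k_0}\to0$, it attains the sharp threshold for known sparsity and known Gaussian noise. The price is a bound of order $1/\log(p/\alpha)$ on the leverages of the true model, where $\alpha$ is the error probability. This order is necessary for polynomially small $\alpha$. In white Gaussian noise, a random rotation replaces it by a condition on the sample size.
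\end{abstract}

\section{Introduction}
We study the recovery of the support $\cS=\{j:\beta_j\ne0\}$ from $y=X\beta+w$. The design $X\in\mathbb R^{n\times p}$ is fixed and known, and its columns $X_j$ have unit norm. The sparsity $k_0=|\cS|$ satisfies $1\le k_0<p$, and the case of main interest is $n<p$. The user knows neither $k_0$ nor the distribution of the noise $w$.

Kallummil and Kalyani \cite{KK18} proposed RRT as a way to stop OMP when $w\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma$ unknown. Their main result, Theorem 3 of \cite{KK18}, is recalled in Section 2. Their later work removes the error floor at high signal to noise ratio (SNR) \cite{KK18b} and treats other algorithms \cite{KK19}, again in white Gaussian noise. Ing and Lai \cite{IL11} prove asymptotic selection consistency for OMP combined with an information criterion and trimming. The strongest comparable result that we know is due to Ndaoud \cite{Nd20}. His iterative thresholding adapts to $k_0$ and $\sigma$ under a small restricted isometry constant (RIC) of order $3k_0$, and it reaches the sharp recovery threshold as that constant tends to zero. The adaptation to $\sigma$ assumes sub-Gaussian noise with covariance $\sigma^2I_n$.

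More general noise has been treated by other means. Self-normalization gives error bounds under heteroscedastic noise for pivotal convex programs \cite{GT13,BCW14}. Turning such bounds into exact selection takes a further thresholding step, at a level that involves constants of the design. Hermann and Holzmann \cite{HH20} recover the support under moment assumptions, with a random design and tuned penalties. Chen et al.\ \cite{CLTZ26} allow general noise, but draw $X$ at random independently of it and take the sparsity as an input.

\subsection{Contributions of this paper}
We introduce weighted residual ratio thresholding (WRRT). Our main result, Theorem \ref{t:main}, improves on the RRT theorem in three ways.
\begin{enumerate}
\item The noise may have any sign symmetric distribution. RRT can fail with probability one on this class at arbitrarily high SNR, so a change of algorithm is needed.
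\item Besides the condition $\delta_{k_0+1}<1/\sqrt{k_0+1}$, which forces $n>k_0^2/2$ when $p\ge2n$, the theorem covers $\delta_{2k_0}<1/2$. The latter is available with $n=O(k_0\log p)$.
\item Under the latter condition, the required coefficient size drops from order $\sigma\sqrt n$ to order $\nu\sqrt{\log p}$, where $\nu$ is an effective noise level. The leading constant is asymptotically optimal (Theorem \ref{t:large}).
\end{enumerate}
We add one hypothesis, a bound on the leverages of $X_\cS$. Theorem \ref{t:lev} shows that no algorithm can do without such a bound on this noise class. Theorem \ref{t:gauss} removes it in white Gaussian noise. In particular, we obtain the conclusion of the RRT theorem under its original hypotheses whenever $p\ge2n$ and $n$ exceeds a constant multiple of $\log^2(p/\alpha)$.

The new ingredient is a variance proxy formed from the resolvent of the entrywise square of the projection matrix. The other tools are borrowed. Conditioning on magnitudes goes back at least to Efron \cite{Ef69}. Replacement steps and the constant $1/2$ come from Jain, Tewari and Dhillon \cite{JTD11}, who assume $k_0$ known. Comparing greedy iterates with least squares on the true support follows Zhang \cite{Zh11}.

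Section 2 reviews OMP and RRT, Section 3 develops WRRT and Section 4 states its guarantees. The proofs follow the conclusions.

\subsection{Notations used}
$X_\cJ$ consists of the columns indexed by $\cJ$. $P_\cJ$ is the orthogonal projection onto their span, $P_\cJ^\perp=I_n-P_\cJ$ and $r_\cJ=P_\cJ^\perp y$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The entrywise product is $\circ$, and $v^{\circ2}=v\circ v$. We write $|v|$ for the vector of magnitudes and $D_v$ for the diagonal matrix with diagonal $v$. For nonnegative weights $\omega$, $\|v\|_\omega=(\omega^Tv^{\circ2})^{1/2}$ is a seminorm. The smallest and largest of $|\beta_j|$, $j\in\cS$, are $\bmin$ and $\bmax$. Ties are resolved in favour of the smallest index.

\section{Orthogonal matching pursuit (OMP) and RRT}
Starting from $\cJ=\emptyset$, OMP repeatedly adds to $\cJ$ the index maximizing $|X_j^Tr_\cJ|$. The RIC $\delta_k$ is the maximum of $\|X_\cJ^TX_\cJ-I\|$ over $|\cJ|\le k$. The following deterministic guarantee is from \cite{LFL17}, and is also Lemma 1 of \cite{KK18}.

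\begin{lemma}\label{l:omp}
Suppose that $\delta=\delta_{k_0+1}<1/\sqrt{k_0+1}$ and
\[
\|w\|<\epsilon_{omp}:=\bmin\sqrt{1-\delta}\;\frac{1-\sqrt{k_0+1}\,\delta}{1+\sqrt{1-\delta^2}-\sqrt{k_0+1}\,\delta}.
\]
Then the first $k_0$ indices selected by OMP form $\cS$.
\end{lemma}

Let $RR(k)$ be the ratio of the residual norms after and before step $k$. RRT runs $k_{max}$ steps and returns the support at the last $k$ with $RR(k)\le\Gamma(k)$. Here $\Gamma(k)^2$ is the quantile of the $\mathrm{Beta}(\frac{n-k}2,\frac12)$ law at level $\alpha/(k_{max}(p-k+1))$. Theorem 3 of \cite{KK18} states that RRT returns $\cS$ with probability at least $1-1/n-\alpha$ if $k_{max}\ge k_0$, $w\sim\mathcal N(0,\sigma^2I_n)$, $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and
\[
\epsilon_\sigma:=\sigma\sqrt{n+2\sqrt{n\log n}}<\min(\epsilon_{omp},\epsilon_{rrt}),\qquad
\epsilon_{rrt}=\frac{\Gamma(k_0)\sqrt{1-\delta_{k_0}}\,\bmin}{1+\Gamma(k_0)}.
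\]
This requires $\bmin>2\sigma\sqrt n$. Our proofs do not use that theorem, and they never condition on a support chosen from the data.

\begin{example}
Let $\cS=\{1\}$, $\delta_2<1$, $k_{max}\ge2$ and $X_{11}=0$. Let $w=\pm\tau e_1$ with a fair sign. For all small $\tau>0$, the first OMP residual is $w$, so $1-RR(2)^2\ge\max_jX_{1j}^2$. The usual spherical cap bound gives $1-\Gamma(2)^2\le2\log(2k_{max}p/\alpha)/(n-1)$. If some $X_{1j}^2$ exceeds this small quantity, RRT always makes a false discovery, however small $\tau$ is.
\end{example}

\section{Weighted residual ratio thresholding (WRRT)}
WRRT has an error level $\alpha\in(0,1)$ and a slack parameter $\eta\in(0,1/5]$. Neither refers to the signal or to the noise. Put
\[
t=\sqrt{2\log\frac{8(n+p)}\alpha},\qquad t_0=\sqrt{2\log\frac{4k_0}\alpha}\le t,\qquad h_0=\frac{\eta^2}{t^2}.
\]
The number $t_0$ appears only in the analysis.

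\subsection{Sign symmetric noise and leverage}
\textbf{Definition 1.} The noise is \emph{sign symmetric} if $\xi\circ w$ has the same law as $w$ for every $\xi\in\{-1,1\}^n$.

Equivalently, given $|w|$, the nonzero entries have independent fair signs. Independent symmetric entries qualify, whatever their individual laws. So do such entries multiplied by an independent vector of arbitrarily dependent scales. We measure the noise by
\[
\nu_0=\|D_wP_\cS\|,\qquad \nu=\max\Big\{\nu_0,\ \max_{j\notin\cS}\|w\circ P_\cS^\perp X_j\|\Big\}.
\]
Both are functions of $|w|$. Since $\|w\circ u\|$ is the standard deviation of $u^Tw$ given $|w|$, the number $\nu$ plays the role of $\sigma$. It never exceeds $\|w\|_\infty$, and Lemma \ref{l:nu} gives a better bound for independent entries.

\textbf{Definition 2.} The \emph{leverage} of $\cJ$ is $h(\cJ)=\max_i(P_\cJ)_{ii}$.

Our design assumption is $h(\cS)\le h_0$, which involves only the active columns. If their entries are at most $K/\sqrt n$ in magnitude, then $h(\cS)\le K^2k_0/(n(1-\delta_{k_0}))$. For such designs, a sample size of order $k_0\log((n+p)/\alpha)$ suffices.

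\subsection{Behaviour of the test at the true support}
When $h(\cJ)\le h_0$, define
\[
M_\cJ=\frac{\eta}{h_0}\,P_\cJ\circ P_\cJ,\qquad v_\cJ=(I_n-M_\cJ)^{-1}r_\cJ^{\circ2}.
\]
The matrix $M_\cJ$ is symmetric with nonnegative entries, and its $i$th row sums to $\eta(P_\cJ)_{ii}/h_0\le\eta$. By the Neumann series, $(I_n-M_\cJ)^{-1}$ has nonnegative entries, and its row and column sums are at most $1/(1-\eta)$.

\textbf{Definition 3.} The set $\cJ$ is \emph{accepted} if $h(\cJ)\le h_0$ and
\begin{equation}\label{e:test}
(X_j^Tr_\cJ)^2\le\frac{t^2}{1-\eta}\,v_\cJ^T(P_\cJ^\perp X_j)^{\circ2}\qquad\text{for all }j\notin\cJ.
\end{equation}

If every entry of $v_\cJ$ were replaced by $\|r_\cJ\|^2/n$, then \eqref{e:test} would read $\|r_{\cJ\cup\{j\}}\|^2/\|r_\cJ\|^2\ge1-t^2/((1-\eta)n)$. So \eqref{e:test} is a residual ratio test with a separate variance proxy for each observation.

\begin{thm}\label{t:accept}
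Let $w$ be sign symmetric and $h(\cS)\le h_0$. Given $|w|$, the set $\cS$ is accepted with probability at least $1-\alpha/2$.
\end{thm}

White's proxy \cite{Wh80} would use $r_\cJ^{\circ2}$ in place of $v_\cJ$. Tests of that type can lose control of their size \cite{PP16}, and the next example shows that our leverage bound does not prevent this. The Hadamard estimator studied in \cite{DSYZ18} also inverts a matrix built from squared projection entries, in order to remove bias. Our resolvent instead inflates the squared residuals enough to cover the noise absorbed by the fit.

\begin{example}
Let $\cS=\{1\}$ and $X_1=(\sqrt{h_0},\sqrt{h_0},a,\dots,a)^T$, with $a^2=(1-2h_0)/(n-2)\le h_0$. Let $X_2\perp X_1$ have first entries $0$ and $\sqrt{h_0}$. Take $w=(\pm(1-h_0)/h_0,\pm1,0,\dots,0)^T$ with independent fair signs. When the signs agree, the second entry of $r_\cS$ vanishes and the later ones have magnitude $|a|/\sqrt{h_0}$, while $|X_2^Tr_\cS|=\sqrt{h_0}$. So, with probability $1/2$, White's statistic $|X_2^Tr_\cS|/\|X_2\circ r_\cS\|$ is at least $h_0\sqrt{n-2}$, which can far exceed $t$.
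\end{example}

\subsection{Behaviour of the test at wrong supports}
At a wrong support, unfitted signal enlarges both sides of \eqref{e:test}. We show that the left side prevails under either of two conditions.
\begin{itemize}
\item[(C1)] $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and $\|w\|<\epsilon_{omp}$.
\item[(C2)] $\delta_{2k_0}<\frac12-2\eta$ and $\bmin>C(\delta_{2k_0},\eta)\,(t+t_0)\,\nu$, where
\[
C(\delta,\eta)=\frac{1+3\delta+12\eta}{(1-\delta)(1-2\delta-4\eta)}.
\]
\end{itemize}
Both depend on the noise only through $|w|$. Note that $C(\delta,\eta)\to1$ as $\delta,\eta\to0$.

\begin{thm}\label{t:reject}
Let $w$ be sign symmetric and $h(\cS)\le h_0$. Given $|w|$, with probability at least $1-\alpha$, the set $\cS$ is accepted and the following hold.\\
a) Under (C1), no proper subset of $\cS$ is accepted.\\
b) Under (C2), no set $\cJ\ne\cS$ with $|\cJ|\le k_0$ is accepted.
\end{thm}

\subsection{The WRRT framework}
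The algorithm selects indices by the OMP rule. A new index replaces an old one whenever this makes enough progress, and is added otherwise.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: WRRT.} Input $y$ and $X$. Start with $\cJ=\emptyset$.\\[2pt]
\textbf{Step 1:} Compute $g=X^Tr_\cJ$. If $\cJ$ is accepted or $g=0$, output $\hat\cS=\cJ$ and stop.\\
\textbf{Step 2:} Let $j$ maximize $|g_j|$. If $\cJ\neq\emptyset$, let $i\in\cJ$ index the least squares coefficient of smallest magnitude, and put $\cJ'=(\cJ\setminus\{i\})\cup\{j\}$.\\
\textbf{Step 3:} If $\cJ\neq\emptyset$ and $\|r_{\cJ'}\|^2\le\|r_\cJ\|^2-\eta g_j^2$, set $\cJ\leftarrow\cJ'$. Otherwise set $\cJ\leftarrow\cJ\cup\{j\}$. Return to Step 1.
\end{minipage}}
\end{center}

\begin{remark}\label{r:gain}
Adding $j$ lowers the squared residual norm by at least $g_j^2$. Hence every iteration lowers it by at least $\eta\|g\|_\infty^2>0$, and the algorithm terminates. The selected columns stay linearly independent. With rank one updates of $P_\cJ^\perp X$, an iteration costs $O(np+n^3)$ operations. No $k_{max}$ is needed.
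\end{remark}

\begin{remark}
Theorem \ref{t:reject} b) is uniform in $\cJ$. It therefore applies to any data dependent list of supports, monotone or not, such as a LASSO path. If the list contains $\cS$, its smallest accepted member is $\cS$.
\end{remark}

\section{Analytical results for WRRT}
Our main result is a finite sample guarantee.

\begin{thm}\label{t:main}
Let $w$ have any sign symmetric distribution and let $h(\cS)\le h_0$. Given $|w|$, if (C1) or (C2) holds, then with probability at least $1-\alpha$ WRRT outputs $\cS$ within $O(\eta^{-1}k_0\log(2\bmax/\bmin))$ iterations. The implied constant is absolute. In particular,
\[
\PP(\hat\cS=\cS)\ge\PP\big(\text{(C1) or (C2) holds}\big)-\alpha.
\]
\end{thm}

Condition (C1) is exactly the hypothesis of Lemma \ref{l:omp}, with no counterpart of $\epsilon_{rrt}$. Condition (C2) covers any $\delta_{2k_0}<1/2$ once $\eta$ is small enough. For instance, $\eta=0.05$ covers $\delta_{2k_0}<0.4$. To interpret its SNR requirement, put $\bar h=\max_{j\notin\cS}h(\cS\cup\{j\})\ge h(\cS)$.

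\begin{lemma}\label{l:nu}
Let the $w_i$ be independent, and put $\phi(s)=\max_i\EE(e^{sw_i^2}-1)/s$. For $s>0$ and $\alpha'\in(0,1)$, with probability at least $1-\alpha'$,
\[
\nu^2\le\phi(s)+\bar h\log(p^2/\alpha')/s.
\]
If the $w_i$ are centred Gaussian with variances at most $\sigma^2$ and $\bar h\le h_0$, then $\nu\le(1+\sqrt2\eta)\sigma$ with probability at least $1-\alpha$.
\end{lemma}

An orthogonal change of the observation basis preserves every RIC. So it is enough that the symmetry and leverage assumptions hold in some known basis. For example, centred Gaussian noise with an unknown circulant covariance is sign symmetric in the real Fourier basis. White Gaussian noise is sign symmetric in every basis, and a random basis makes the leverages small.

\begin{thm}\label{t:gauss}
Let $w\sim\mathcal N(0,\sigma^2I_n)$, and run WRRT on $(Ry,RX)$, where $R$ is an independent, uniformly random orthogonal matrix. Suppose that
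\begin{equation}\label{e:n}
n-1\ge\eta^{-2}t^2\big(\sqrt{k_0+1}+2t\big)^2.
\end{equation}
a) If $\delta_{k_0+1}<1/\sqrt{k_0+1}$ and $\epsilon_\sigma<\epsilon_{omp}$, then $\PP(\hat\cS=\cS)\ge1-1/n-\alpha$. Under this RIC condition, \eqref{e:n} holds automatically if $\eta=1/5$, $p\ge2n$ and $n\ge10^4t^4$.\\
b) If $\delta_{2k_0}<\frac12-2\eta$ and $\bmin>C(\delta_{2k_0},\eta)(1+\sqrt2\eta)(t+t_0)\sigma$, then $\PP(\hat\cS=\cS)\ge1-2\alpha$.
\end{thm}

\subsection{Large sample behaviour of WRRT}
\begin{thm}\label{t:large}
Let $p\ge n\to\infty$ with $k_0\le p/2$ and $\delta_{2k_0}\to0$. Fix $\varepsilon\in(0,1)$ and put
\[
a^*=\sigma\big(\sqrt{2\log p}+\sqrt{2\log k_0}\big).
\]
a) Let $\alpha,\eta\to0$ with $\log(1/\alpha)=o(\log p)$, and suppose that $\bar h\le h_0$. Let the $w_i$ be independent and symmetric with variances at most $\sigma^2$. Assume either that $\max_i\EE e^{w_i^2/(K\sigma^2)}\le2$ for a fixed $K$, or that $\bar h\log(p)\|w\|_\infty^2/\sigma^2\to0$ in probability. If $\bmin\ge(1+\varepsilon)a^*$, then WRRT satisfies $\PP(\hat\cS=\cS)\to1$.\\
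b) Let $w\sim\mathcal N(0,\sigma^2I_n)$, let $\cS$ be uniform among sets of size $k_0$, and let all nonzero coefficients equal $(1-\varepsilon)a^*$. Then every estimator satisfies $\PP(\hat\cS=\cS)\to0$, even if it knows $k_0$ and $\sigma$.
\end{thm}

The threshold $a^*$ is known for orthogonal designs \cite{BNST18}, and part b) is a routine extension. It is attained for white sub-Gaussian noise in \cite{Nd20}. Part a) shows that, to first order, the same threshold holds when the observations have different, unknown and possibly heavy tailed noise laws. The optimality is over this class. For a particular heavy tailed law, a robust loss may do better than least squares.

\subsection{High SNR behaviour and the role of leverage}
Let $w=\tau w_0$ with $w_0$ sign symmetric, and let $h(\cS)\le h_0$. Under either RIC condition, Theorem \ref{t:main} gives $\limsup_{\tau\to0}\PP(\hat\cS\ne\cS)\le\alpha$. Thus $\alpha$ bounds the high SNR error for every such noise law. This is impossible when leverages are large.

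\begin{thm}\label{t:lev}
Let $X_1$ and $X_2$ have disjoint supports, each with $m$ entries of magnitude $m^{-1/2}$. For every estimator and every $\tau>0$, there are a vector $\beta$ with $k_0\le2$ and $h(\cS)=1/m$, and a sign symmetric noise with $\|w\|\le\tau\bmin$, such that $\PP(\hat\cS\ne\cS)\ge2^{-m}$.
\end{thm}

Two such columns can be appended on new rows to any design without changing its RICs. Also $\nu\le\|w\|$, so the SNR requirements in (C1) and (C2) hold for small $\tau$. Hence no algorithm satisfies Theorem \ref{t:main} with $h_0$ replaced by $1/m$ for an integer $m<\log_2(1/\alpha)$. Our leverage bound is therefore optimal up to a constant factor when $\eta$ is fixed and $\alpha\le(n+p)^{-c}$ for a fixed $c>0$. This includes the choice $\alpha=1/\sqrt n$ of \cite{KK18} when $p$ is polynomial in $n$.

\section{Conclusions}
Exact support recovery by a greedy method needs neither the sparsity nor a noise model beyond sign symmetry, provided the true model has small leverages. The guarantee holds under a constant RIC and at an asymptotically optimal signal level. Our results are analytical. The constants in the leverage and sample size conditions are conservative, and do not cover sample sizes as small as those simulated in \cite{KK18}. We leave open whether the leverage bound must depend on $p$ when $\alpha$ is fixed.

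\section{Supplementary materials: Proofs of Theorems 1--6}

\subsection{Appendix A: The good event and proof of Theorem \ref{t:accept}}
We use a vector form of Hoeffding's inequality \cite{Pi94}, and include its short proof.

\begin{lemma}\label{l:hoef}
For fixed Euclidean vectors $a_l$, independent fair signs $\xi_l$ and $s>0$,
\[
\PP\Big(\big\|\textstyle\sum_l\xi_la_l\big\|>s\big(\sum_l\|a_l\|^2\big)^{1/2}\Big)\le2e^{-s^2/2}.
\]
\end{lemma}
\begin{proof}
The function $x\mapsto\cosh\sqrt x$ is convex. So, for given norms, $\frac12(\cosh\|u+v\|+\cosh\|u-v\|)$ is largest for collinear $u,v$, where it equals $\cosh\|u\|\cosh\|v\|$. We may assume $\sum\|a_l\|^2=1$. Induction gives $\EE\cosh(s\|\sum\xi_la_l\|)\le e^{s^2/2}$. Apply Markov's inequality and $\cosh(s^2)\ge e^{s^2}/2$.
\end{proof}

Throughout Appendices A--C we condition on $|w|$. Let $\tilde\beta\in\mathbb R^p$ be the least squares estimate supported on $\cS$. Put $z=r_\cS=P_\cS^\perp w$ and $\zeta=X^Tz$. For $j\notin\cS$, put $u_j=P_\cS^\perp X_j$ and $\omega_j=(I_n-M_\cS)^{-1}u_j^{\circ2}$. Let $\cG$ be the event on which
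\begin{align}
|\zeta_j|&\le t\|u_j\circ w\|\quad(j\notin\cS),\tag{G1}\\
\|P_\cS w\|_{\omega_j}^2&\le\eta\,\omega_j^TM_\cS w^{\circ2}\quad(j\notin\cS),\tag{G2}\\
\|P_\cS w\|_\infty&\le\eta\nu_0,\tag{G3}\\
\|\tilde\beta-\beta\|_\infty&\le t_0\nu_0/\sqrt{1-\delta_{k_0}}.\tag{G4}
\end{align}
We omit (G4) if $\delta_{k_0}\ge1$. Each line is an application of Lemma \ref{l:hoef}.
\begin{itemize}
\item For (G1), use $\zeta_j=u_j^Tw$.
\item For (G2), take $a_l=|w_l|D_{\omega_j}^{1/2}P_\cS e_l$. Then $t^2\sum_l\|a_l\|^2=t^2\omega_j^T(P_\cS\circ P_\cS)w^{\circ2}=\eta\,\omega_j^TM_\cS w^{\circ2}$.
\item For (G3), use $t\|w\circ P_\cS e_i\|\le t\nu_0\sqrt{h_0}=\eta\nu_0$.
\item For (G4), each $\tilde\beta_j-\beta_j$ with $j\in\cS$ equals $a^Tw$ for some $a\in\mathrm{span}(X_\cS)$ with $\|a\|^2\le1/(1-\delta_{k_0})$.
\end{itemize}
The union bound gives
\begin{equation}\label{e:G}
\PP(\cG^c)\le(4p+2n)e^{-t^2/2}+2k_0e^{-t_0^2/2}\le\alpha-ne^{-t^2/2}.
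\end{equation}

\begin{proof}[Proof of Theorem \ref{t:accept}]
(G1) and (G2) hold with probability at least $1-4pe^{-t^2/2}\ge1-\alpha/2$. Fix $j\notin\cS$, and put $a=\|u_j\circ w\|$ and $c=(\omega_j^TM_\cS w^{\circ2})^{1/2}$. The identity $\omega_j=u_j^{\circ2}+M_\cS\omega_j$ gives $\|w\|_{\omega_j}^2=a^2+c^2$. By the triangle inequality, (G2) and Cauchy--Schwarz,
\[
\|z\|_{\omega_j}\ge\sqrt{a^2+c^2}-\sqrt\eta\,c\ge\sqrt{1-\eta}\,a.
\]
Since $\|z\|_{\omega_j}^2=v_\cS^Tu_j^{\circ2}$, (G1) now yields \eqref{e:test}.
\end{proof}

\subsection{Appendix B: Proof of Theorem \ref{t:reject}}
We work on $\cG$, where $\cS$ is accepted. The rest of the argument is deterministic. Under (C1), let $\cJ\subsetneq\cS$ and $\delta=\delta_{k_0}$. Then $\delta\le3/5$, because $\delta_1=0$ and $\delta_{k_0}<1/\sqrt3$ for $k_0\ge2$. Under (C2), let $\cJ\ne\cS$, $|\cJ|\le k_0$ and $\delta=\delta_{2k_0}<1/2$. In both cases put
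\[
\cA=\cS\setminus\cJ,\quad\cB=\cJ\setminus\cS,\quad\cV=\cS\cup\cJ,\quad m=|\cA|\ge\max(1,|\cB|),\quad b=\min_{j\in\cS}|\tilde\beta_j|.
\]
Write $r=r_\cJ=y-X\gamma$ with $\gamma$ supported on $\cJ$, and $g=X^Tr$. By (G1), $\|\zeta_\cB\|\le t\nu\sqrt m$.

\medskip\noindent\textbf{Step 1: least squares identities.}
The matrix $H=(X_\cV^TX_\cV)^{-1}$ has spectrum in $[\frac1{1+\delta},\frac1{1-\delta}]$. Its diagonal blocks therefore have norm at most $1/(1-\delta)$, and its off-diagonal blocks have norm at most $\delta/(1-\delta^2)$. From $r=X(\tilde\beta-\gamma)+z$ we get $(\tilde\beta-\gamma)_\cV=H(g-\zeta)_\cV$. Since $g_\cJ=0$ and $\zeta_\cS=0$,
\[
\tilde\beta_\cA=H_{\cA\cA}g_\cA-H_{\cA\cB}\zeta_\cB,\qquad-\gamma_\cB=H_{\cB\cA}g_\cA-H_{\cB\cB}\zeta_\cB.
\]
It follows that
\begin{equation}\label{e:ls}
\|g_\cA\|\ge(1-\delta)b\sqrt m-\delta\|\zeta_\cB\|,\qquad
(1+\delta)\|\gamma_\cB\|\le\frac{\delta\|g_\cA\|+(1+\delta)\|\zeta_\cB\|}{1-\delta}.
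\end{equation}
Moreover $P_\cV^\perp r=P_\cV^\perp z$, so
\begin{equation}\label{e:dec}
r=w-P_\cS w+P_\cV r-P_\cV z,\qquad\|P_\cV r\|^2=g_\cA^TH_{\cA\cA}g_\cA,\qquad\|P_\cV z\|^2=\zeta_\cB^TH_{\cB\cB}\zeta_\cB.
\end{equation}

\medskip\noindent\textbf{Step 2: the missing columns have large correlations.}
Assume (C1). We have $\nu_0\le\|D_wP_\cS\|_F\le\sqrt{h_0}\|w\|$. The fraction in the definition of $\epsilon_{omp}$ is at most $1/2$. Hence $t\nu_0\le\eta\|w\|\le0.1\sqrt{1-\delta}\,\bmin$, and (G4) gives $\|\tilde\beta-\beta\|_\infty\le0.1\bmin$. As $\cB=\emptyset$, \eqref{e:ls} yields
\begin{equation}\label{e:low1}
\|g_\cA\|\ge0.36\,\bmin\sqrt m>3t\nu_0\sqrt m.
\end{equation}
Assume (C2), and write $C=C(\delta,\eta)$. By (G4), $\|\tilde\beta-\beta\|_\infty\le Ct_0\nu<\bmin/2$, and so $b>Ct\nu$. Now \eqref{e:ls} yields
\begin{equation}\label{e:low2}
\|g_\cA\|>\big((1-\delta)C-\delta\big)t\nu\sqrt m\ge\frac{1+2\delta+12\eta}{1-2\delta-4\eta}\,t\nu\sqrt m.
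\end{equation}

\medskip\noindent\textbf{Step 3: summing the test over the missing columns.}
Suppose, for a contradiction, that $\cJ$ is accepted. In particular $h(\cJ)\le h_0$. Put
\[
U=P_\cJ^\perp X_\cA,\qquad\pi_i=\|U^Te_i\|^2,\qquad\omega=(1-\eta)(I_n-M_\cJ)^{-1}\pi,\qquad W=P_\cJ D_\omega^{1/2}.
\]
Then $\|\omega\|_1\le\|\pi\|_1=\|U\|_F^2\le m$ and $\|\omega\|_\infty\le\|\pi\|_\infty$. Consequently $\|W\|_F^2\le h_0m$ and $\|W\|^2\le\|\pi\|_\infty$. The identity $\omega=(1-\eta)\pi+M_\cJ\omega$ gives
\begin{equation}\label{e:wom}
\|w\|_\omega^2=(1-\eta)\|D_wU\|_F^2+\frac\eta{h_0}\|D_wW\|_F^2.
\end{equation}
Summing \eqref{e:test} over $j\in\cA$ gives $(1-\eta)\|g_\cA\|\le t\|r\|_\omega$. By \eqref{e:dec} and (G3),
\begin{equation}\label{e:acc}
(1-\eta)\|g_\cA\|\le t\|w\|_\omega+\eta t\nu_0\sqrt m+t\sqrt{\frac{\|\pi\|_\infty}{1-\delta}}\,\big(\|g_\cA\|+\|\zeta_\cB\|\big).
\end{equation}

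\medskip\noindent\textbf{Step 4: part a).}
The columns of $U$ and $W$ lie in $\mathrm{span}(X_\cS)$. So \eqref{e:wom} gives $\|w\|_\omega^2\le m\nu_0^2$. Also $\pi_i=\|U^TP_\cS e_i\|^2\le(1+\delta)h_0\le4(1-\delta)h_0$. Since $t\sqrt{h_0}=\eta$, \eqref{e:acc} becomes
\[
(1-3\eta)\|g_\cA\|\le(1+\eta)t\nu_0\sqrt m.
\]
For $\eta\le1/5$, this contradicts \eqref{e:low1}.

\medskip\noindent\textbf{Step 5: part b).}
From $\|X_\cJ^TX_\cA\|\le\delta$ we get $\|P_\cJ X_\cA\|\le\delta/\sqrt{1-\delta}$. We also have $U^Te_i=X_\cA^TP_\cS e_i-(P_\cJ X_\cA)^TP_\cJ e_i$. The leverage bounds on $\cS$ and $\cJ$ therefore give
\begin{equation}\label{e:pi}
\sqrt{\frac{\|\pi\|_\infty}{1-\delta}}\le\Big(\sqrt{\frac{1+\delta}{1-\delta}}+\frac\delta{1-\delta}\Big)\sqrt{h_0}\le3\sqrt{h_0}.
\end{equation}

Let $Y$ be any matrix with columns in $\mathrm{span}(X_\cV)$. Then $P_\cS^\perp Y=P_\cS^\perp X_\cB Z$ for some matrix $Z$. The RIC gives $\|P_\cS^\perp X_\cB a\|\ge\sqrt{1-\delta}\|a\|$ for all $a$, so $\|Z\|\le\|P_\cS^\perp Y\|/\sqrt{1-\delta}$. By the definition of $\nu$, $\|D_wP_\cS^\perp X_\cB\|_F\le\nu\sqrt m$. Splitting $Y=P_\cS Y+P_\cS^\perp Y$, we obtain
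\[
\|D_wY\|_F\le\nu\|Y\|_F+\nu\sqrt{\frac m{1-\delta}}\,\|P_\cS^\perp Y\|.
\]
For $Y=U$ we have $P_\cS^\perp U=-P_\cS^\perp P_\cJ X_\cA$, so $\|D_wU\|_F\le(1+\frac{\delta}{1-\delta})\nu\sqrt m\le(1+2\delta)\nu\sqrt m$. For $Y=W$, \eqref{e:pi} gives $\|D_wW\|_F\le4\nu\sqrt{h_0m}$. By \eqref{e:wom},
\[
\|w\|_\omega\le\nu\sqrt m\sqrt{(1+2\delta)^2+16\eta}\le(1+2\delta+8\eta)\nu\sqrt m.
\]
Substituting this, \eqref{e:pi} and $\|\zeta_\cB\|\le t\nu\sqrt m$ into \eqref{e:acc} gives
\[
(1-4\eta)\|g_\cA\|\le(1+2\delta+12\eta)t\nu\sqrt m,
\]
which contradicts \eqref{e:low2}.\qed

\subsection{Appendix C: Proof of Theorem \ref{t:main}}
We work on $\cG$ and keep the notation of Appendix B. Let $\mathcal F$ be the family of subsets of $\cS$ under (C1), or the family of sets of size at most $k_0$ under (C2). By Appendices A and B, the algorithm stops at $\cS$. It stops at no other member of $\mathcal F$, since these are not accepted and have $g\ne0$. By Remark \ref{r:gain}, it outputs $\cS$ provided that a step from $\cJ\in\mathcal F\setminus\{\cS\}$ stays in $\mathcal F$.

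\medskip\noindent\textbf{The iterates stay in $\mathcal F$ under (C1).}
It suffices to show that the selected index lies in $\cS$. For $\cJ=\emptyset$ this is Lemma \ref{l:omp}. Otherwise, let $y'=NX_\cJ\beta_\cJ+X_\cA\beta_\cA+w$ with $N\ge1$.

First regard $X_\cA\beta_\cA+w$ as noise. Since $\delta_{|\cJ|+1}<1/\sqrt{|\cJ|+1}$, Lemma \ref{l:omp} shows that, for large $N$, OMP on $y'$ selects $\cJ$ in its first $|\cJ|$ steps. Its residual is then $P_\cJ^\perp y'=r_\cJ$. Now regard only $w$ as noise. The signal has support $\cS$ and its smallest magnitude is at least $\bmin$. By Lemma \ref{l:omp}, the next index lies in $\cS$. This is the index selected by WRRT at $\cJ$.

\medskip\noindent\textbf{The iterates stay in $\mathcal F$ under (C2).}
We must show that a replacement is made when $|\cJ|=k_0$. In this case $|\cB|=m$. By \eqref{e:low2}, $(1+\delta)\|\zeta_\cB\|\le(1-2\delta-4\eta)\|g_\cA\|$. Then \eqref{e:ls} gives $(1+\delta)\|\gamma_\cB\|\le(1-4\eta)\|g_\cA\|$. The indices of Step 2 of the algorithm satisfy $|\gamma_i|\le\|\gamma_\cB\|/\sqrt m$ and $|g_j|\ge\|g_\cA\|/\sqrt m$. Hence $(1+\delta)|\gamma_i|\le(1-4\eta)|g_j|$.

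The vector $r+\gamma_iX_i$ differs from $y$ by an element of $\mathrm{span}(X_{\cJ\setminus\{i\}})$, and its squared norm is $\|r\|^2+\gamma_i^2$. Removing its component along $X_j$, and using $|X_i^TX_j|\le\delta$, we get
\begin{align*}
\|r\|^2-\|r_{\cJ'}\|^2&\ge(|g_j|-\delta|\gamma_i|)^2-\gamma_i^2\\
&=\big(|g_j|-(1+\delta)|\gamma_i|\big)\big(|g_j|+(1-\delta)|\gamma_i|\big)\ge4\eta g_j^2.
\end{align*}
So the replacement is made.

\medskip\noindent\textbf{Number of iterations.}
Put $\Delta(\cJ)=\|r_\cJ\|^2-\|z\|^2=\|P_\cV r\|^2-\|P_\cV z\|^2$, and let $\cJ\in\mathcal F\setminus\{\cS\}$. We have $\|\zeta_\cB\|\le\frac{1-\delta}{1+\delta}\|g_\cA\|$, trivially under (C1) and by \eqref{e:low2} under (C2). So \eqref{e:dec} gives
\[
0\le\Delta(\cJ)\le\|g_\cA\|^2/(1-\delta)\le3k_0\|g\|_\infty^2.
\]
Also $\|g\|_\infty\ge\bmin/5$. Under (C1) this follows from \eqref{e:low1}. Under (C2), we have $t\nu\le(1-\delta)(1-2\delta)b$, so \eqref{e:ls} gives $\|g\|_\infty\ge\frac78(1-\delta)b\ge\frac7{32}\bmin$.

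Each iteration thus lowers $\Delta$ by at least $\eta\max\{\Delta/(3k_0),\bmin^2/25\}$. Initially, $\Delta(\emptyset)=\|X\tilde\beta\|^2\le4k_0\bmax^2$. After $\lceil(6k_0/\eta)\log(2\bmax/\bmin)\rceil$ iterations we have $\Delta\le k_0\bmin^2$, and at most $25k_0/\eta$ further iterations can follow. The probability bound is \eqref{e:G}.\qed

\subsection{Appendix D: Proofs of Lemma \ref{l:nu} and Theorem \ref{t:gauss}}
\begin{proof}[Proof of Lemma \ref{l:nu}]
We may assume $\phi(s)<\infty$. Note that $\nu\le\max_{j\notin\cS}\|D_wP_{\cS\cup\{j\}}\|$. Fix $j$, and write $P_{\cS\cup\{j\}}=QQ^T$, where $Q$ has at most $p$ orthonormal columns and has rows $q_i^T$. Then $\|q_i\|^2\le\bar h$ and $\sum_iq_iq_i^T=I$. Also $\|D_wQ\|^2=\lambda_{max}(\sum_iZ_i)$ with $Z_i=w_i^2q_iq_i^T$.

For independent symmetric random matrices and $\theta>0$, Theorem 3.6 of \cite{Tr12} states that
\[
\PP\Big(\lambda_{max}\big(\textstyle\sum_iZ_i\big)\ge x\Big)\le e^{-\theta x}\,\mathrm{tr}\exp\big(\textstyle\sum_i\log\EE e^{\theta Z_i}\big).
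\]
Take $\theta=s/\bar h$. Since $Z_i$ has rank at most one and $(e^x-1)/x$ is increasing, $e^{\theta Z_i}\preceq I+\bar h^{-1}(e^{sw_i^2}-1)q_iq_i^T$. Hence $\sum_i\log\EE e^{\theta Z_i}\preceq\theta\phi(s)I$, and the probability is at most $pe^{-\theta(x-\phi(s))}$. A union bound over $j$ proves the first claim.

In the Gaussian case, $\phi(s)\le\sigma^2/(1-2s\sigma^2)$ for $2s\sigma^2<1$, and $\bar h\log(p^2/\alpha)\le h_0t^2=\eta^2$. The choice $s\sigma^2=\eta/(\sqrt2+2\eta)$ gives $\nu^2\le(1+\sqrt2\eta)^2\sigma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gauss}]
A $1$-Lipschitz function of a uniform unit vector in $\mathbb R^n$ exceeds its mean by $s$ with probability at most $e^{-(n-1)s^2/2}$ \cite{Le01}. Apply this to $\|P_{\cS\cup\{j\}}R^Te_i\|$, whose mean is at most $\sqrt{(k_0+1)/n}$. Outside an event of probability $npe^{-2t^2}\le ne^{-t^2/2}$, the design $RX$ satisfies
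\[
\bar h\le(\sqrt{k_0+1}+2t)^2/(n-1)\le h_0.
\]
Given $R$, the noise $Rw$ is white Gaussian, and $RX$ has the same RICs as $X$. By \eqref{e:G}, the leverage bound and $\cG$ hold together with probability at least $1-\alpha$. Part a) follows from Appendix C and the bound $\PP(\|w\|\le\epsilon_\sigma)\ge1-1/n$ \cite{CW11}. Part b) follows from Appendix C and Lemma \ref{l:nu}.

It remains to check the last sentence of a). Since $\|X^TX\|_F^2\ge p^2/n$, some column satisfies $\sum_{l\ne j}(X_l^TX_j)^2\ge p/n-1\ge p/(2n)$. The $k_0$ largest terms sum to at least $k_0/(2n)$, and to at most $\delta_{k_0+1}^2<1/(k_0+1)$. Thus $k_0<\sqrt{2n}$. With $1\le t^2\le\sqrt n/100$, the right side of \eqref{e:n} is at most $50t^2(k_0+1+4t^2)\le0.74n\le n-1$.
\end{proof}

\subsection{Appendix E: Proof of Theorem \ref{t:large}}
\textbf{Part a).} We have $C(\delta_{2k_0},\eta)\to1$ and $\sigma(t+t_0)/a^*\to1$. By Theorem \ref{t:main}, it suffices to show that $\nu\le(1+o(1))\sigma$ with probability tending to one. Put $\kappa=\bar h\log p\le\eta^2/2$. Lemma \ref{l:nu} with $\alpha'=1/p$ gives $\nu^2\le\phi(s)+3\kappa/s$.

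Under the first tail assumption, $\EE w_i^{2l}/l!\le(K\sigma^2)^l$ for $l\ge2$. The choice $s=\eta/\sigma^2$ then gives $\nu^2\le(1+O(\eta))\sigma^2$.

Under the second, there are positive $\rho_n\to0$ such that $\PP(\|w\|_\infty^2>\rho_n^2\sigma^2/\kappa)\to0$. Replace by zero each entry whose square exceeds this level. The new entries are independent and all agree with the old ones with probability tending to one. For them, $s=\kappa/(\rho_n\sigma^2)$ gives $\nu^2\le(e^{\rho_n}+3\rho_n)\sigma^2$.

\medskip\noindent\textbf{Part b).} Under the uniform prior, maximum likelihood maximizes the probability of success. Put $a=(1-\varepsilon)a^*$. Exchanging $i\in\cS$ for $j\notin\cS$ strictly increases the likelihood if $(X_j-X_i)^Tw>a(1-X_i^TX_j)$. So maximum likelihood fails whenever
\[
L:=\max_{j\notin\cS}X_j^Tw+\max_{i\in\cS}(-X_i^Tw)>a(1+\delta_2).
\]
Condition on $\cS$. Distinct columns are at squared distance at least $2(1-\delta_2)$. The expected maximum of $N$ independent standard Gaussians is at least $\sqrt{2\log N}-c_0$, for an absolute constant $c_0$. The Sudakov--Fernique inequality therefore gives
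\[
\EE L\ge\sigma\sqrt{1-\delta_2}\,\big(\sqrt{2\log(p-k_0)}+\sqrt{2\log k_0}-2c_0\big)=(1-o(1))a^*.
\]
As $L$ is $2$-Lipschitz in $w$, its variance is at most $4\sigma^2=o((a^*)^2)$. By Chebyshev's inequality, the failure probability tends to one uniformly in $\cS$.\qed

\subsection{Appendix F: Proof of Theorem \ref{t:lev}}
Consider three instances. In the first, $\beta=e_1$ and $w=\tau\,\xi\circ X_2$, where $\xi$ has independent fair signs. In the other two, $\beta=e_1\pm\tau e_2$ and $w=0$. All three have sign symmetric noise, $h(\cS)=1/m$ and $\|w\|\le\tau\bmin$.

Let $q$ be the largest of the three error probabilities. On each of the observations $X_1\pm\tau X_2$, the estimator outputs $\{1,2\}$ with probability at least $1-q$. In the first instance, each of these observations has probability $2^{-m}$, and that output is wrong. Hence $q\ge2^{1-m}(1-q)$, which gives $q\ge2^{-m}$.\qed

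\end{document}
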